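\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{When to Reset Your Keys, Revisited:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender facing stealthy attacks must learn how often to renew its keys. Zheng, Shroff and Mohapatra gave an elimination algorithm for this task, with a regret bound in which the coefficient of $\log T$ does not depend on the number of candidate periods. We give a short proof of their theorem for the same algorithm and with the same constant. We show that periods of relative loss at least $u$ are played $O(u^{-2}\log T)$ times in total, in expectation, and integrate over $u$. The argument removes the additive sum over arms from the bound and allows for the data-dependent lengths of the stages. It also covers a more aggressive variant of the algorithm whose analysis they left open.
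\end{abstract}

\section{Introduction}
Keys, passwords and virtual machines can be compromised without their owner noticing, so they have to be renewed regularly. Frequent renewal is expensive, and rare renewal leaves an intruder in control for a long time. The best period depends on how long an attack takes, which the defender usually has to learn.

Zheng, Shroff and Mohapatra~\cite{ZSM} treat this as a bandit problem with $T$ rounds and $K$ arms, one for each period in a finite subset of $[x_{\min},x_{\max}]$. Their main theorem~\cite[Theorem~1]{ZSM} bounds the expected regret of an elimination algorithm by
\begin{equation}\label{eq:original}
\frac{48\gamma\Lambda}{\Delta_{\min}}+\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{48}{\Delta_i}\Big),
\qquad
\gamma=\Big(1+\frac{x_{\max}}{x_{\min}}\Big)^2,\quad
\Lambda=\log\frac{T(K+1)\Delta_{\max}^2}{4},
\end{equation}
where $\Delta_i$ is the relative loss of arm $i$. Their proof sorts the arms, gives each arm an elimination deadline, and introduces three nested families of events. The regret is split into three sums. These need, respectively, a telescoping estimate along the arms played, an analysis of late eliminations, and a triple summation over the ways of losing the optimal arm.

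We replace this decomposition by an estimate of one quantity: the number $N(u)$ of rounds spent on arms with $\Delta_i\ge u$. With high probability all these arms are gone after a stage that depends only on $u$, and the regret equals $\int_0^\infty\mathbb{E}N(u)\,du$. The paper contributes the following.
\begin{itemize}
\item We prove the bound $\max\{48\gamma\Lambda/\Delta_{\min},\,4/\Delta_{\max}\}$ from a union bound, a deterministic lemma about a single stage, and this integral. It implies~\eqref{eq:original} whenever $\Lambda\ge0$. For $\Lambda<0$ the expression~\eqref{eq:original} can be negative, so its logarithm has to be truncated at zero. We obtain that form too (Remark~\ref{rem:compare}).
\item The proof closes two gaps in the original argument. That argument applies a fixed-sample Hoeffding bound at a sample size that depends on the data. It also uses a lemma whose hypothesis concerns all active arms on events that control only two of them.
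\item The same proof applies to the aggressive variant left open in~\cite[Remark~2]{ZSM}. For a continuum of periods it gives regret $O(\sqrt{T\log T})$ in place of $O(T^{2/3})$.
\end{itemize}

\section{Related Work}
The model of~\cite{ZSM} combines the FlipIt game~\cite{flipit} with the time associative bandits of Gy\"orgy et al.~\cite{gyorgy}. Its algorithm and analysis build on Auer and Ortner~\cite{AO} and on Perchet and Rigollet~\cite{PR}. We know of no other proof of~\eqref{eq:original}. Our estimate~\eqref{eq:z} adapts Lemma~2 of~\cite{ZSM} and is proved here.

Several of our ingredients are familiar from other elimination algorithms. It is standard to show that the best arm survives and that all survivors are nearly optimal; see~\cite{EMM}. Zhao and Chen~\cite{ZC} use this invariant under the same one-sided feedback as here. They obtain an $O(\sqrt{T\log(TK)})$ bound, and a gap-dependent bound through a summation by parts of which our integral is the continuous form. A late estimation failure is cheap because the active sets are nested; this idea is present in~\cite{AO} and is central to Wang's analysis of linear bandits~\cite{wang}. These works treat other algorithms and compare arms per round rather than per unit of time, so they do not give~\eqref{eq:original}. Covering a random sample size by a grid of maximal inequalities is a version of the peeling device used, for example, in~\cite{AB}. What we add is a grid that fits within the slack of this elimination rule, and the count of rounds that follows from it.

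\section{Model}
We recall the setting of~\cite{ZSM}. In round $t$ the defender chooses a period $x\in X\subseteq[x_{\min},x_{\max}]$, where $x_{\min}>0$, and loses
\[
l(x,a_t)=f[(x-a_t)^+]+c_d .
\]
The attack times $a_1,a_2,\dots$ are i.i.d.\ with an unknown law. The function $f$ is nondecreasing with values in $[0,1]$ and $f(0)=0$, and $c_d\ge0$ is the cost of an update. Put $l(x)=\mathbb{E}\,l(x,a_1)$. Fix any minimizer $x^*$ of $l(x)/x$, and call the minimum $\lambda^*$. The \emph{relative loss} of $x$ is $\Delta(x)=l(x)-x\lambda^*\ge0$. The expected regret $\overline R_T$ is the expected sum of the relative losses of the periods played in rounds $1,\dots,T$. As in~\cite{ZSM}, we take relative losses to be at most $1$. The Appendix shows that this condition can be dropped.

\medskip
\noindent{\bf Side observations:} After playing $x$, the defender sees $a_t$ if $a_t<x$ and otherwise learns that $a_t\ge x$. Either way it knows $l(x',a_t)$ for every $x'\le x$.

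\section{Analysis of the Optimal Timing Algorithms}
We treat finitely many periods first and then deduce the continuous case.

\subsection{Discrete Defense Periods}
Let $X=\{x_1,\dots,x_K\}$, $x^*=x_{i^*}$ and $\Delta_i=\Delta(x_i)$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the least and greatest positive $\Delta_i$. If there are none, the regret is zero, so we may assume that they exist and that $K\ge2$. Write
\[
A=T(K+1),\qquad h_m=2\cdot4^m\log(A/4^m).
\]
Algorithm~\ref{alg} is Algorithm~1 of~\cite{ZSM} in this notation; their $\tilde\Delta_m$ equals $2^{-m}$.

\begin{algorithm}[ht]
\caption{The elimination algorithm of Zheng, Shroff and Mohapatra}\label{alg}
\begin{algorithmic}
\State Start from $X_0=X$, and stop as soon as $T$ rounds have been played.
\For{$m=0,1,2,\dots$}
\State $x_{(1)}=\min X_m$, \ $x_{(2)}=\max X_m$, \ $\gamma_m=(1+x_{(2)}/x_{(1)})^2$.
\State $n_m=\lceil\gamma_mh_m\rceil$, \ $c_m=\sqrt{\log(A/4^m)/(2n_m)}=2^{-m-1}\sqrt{h_m/n_m}$.
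\State {\bf Arm selection:}
\State Play $x_{(2)}$ until round $n_m$, or until round $T$ if $|X_m|=1$.
\State For $x_i\in X_m$, let $\overline l_i$ be the average of $l(x_i,a_t)$ over $t\le n_m$.
\State {\bf Arm elimination:}
\State $\overline\lambda_m=\min_{x_i\in X_m}(\overline l_i+c_m)/x_i$, \ $g_i=\overline l_i-x_i\overline\lambda_m$.
\State $\theta_m=\min_{x_j\in X_m}\{g_j+2(1+x_j/x_{(1)})c_m\}$, \ $X_{m+1}=\{x_i\in X_m:g_i<\theta_m\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The averages are available from side observations. If round $n_m$ has already passed, stage $m$ involves no play. One may then also average over all rounds so far, since the proof needs only that the sample size is at least $n_m$.

The definition of $\overline\lambda_m$ gives
\begin{equation}\label{eq:min}
\min_{x_j\in X_m}g_j=-c_m,\qquad\text{and hence}\qquad\theta_m\ge3c_m .
\end{equation}
In particular, $X_{m+1}$ is never empty. Every stage reached has $4^m\le T$, and therefore $h_m\ge2\cdot4^m$. This follows by induction, because moving on to stage $m+1$ requires $T\ge n_m\ge4h_m>4^{m+1}$.

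Our only probabilistic tool is a standard maximal form of Hoeffding's inequality (see~\cite{howard}).

\begin{lemma}\label{lem:hoeffding}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean zero and values in an interval of length one. For $\nu,\delta>0$,
\[
\mathbb{P}\{Y_1+\dots+Y_n\ge n\delta\text{ for some }n\ge\nu\}\le e^{-2\nu\delta^2}.
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma~\cite{hoeffding} states that $\mathbb{E}e^{sY_1}\le e^{s^2/8}$ for all real $s$. So $M_n=\exp(4\delta\sum_{t\le n}Y_t-2n\delta^2)$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality~\cite{ville}, such a process ever reaches a level $b>0$ with probability at most $1/b$. On the stated event it reaches $e^{2\nu\delta^2}$.
\end{proof}

The sample size $n_m$ is random only through $\gamma_m\in[4,\gamma]$, so we provide for each possible value of $\lfloor\gamma_m\rfloor$. Let $\xi_{i,n}=\frac1n\sum_{t\le n}l(x_i,a_t)-l(x_i)$. For $4^m\le T$, let $G_m$ be the event that
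\[
\xi_{i^*,n}\le\frac{2^{-m-1}}{\sqrt k}\quad\text{and}\quad\min_i\xi_{i,n}\ge-\frac{2^{-m-1}}{\sqrt k}
\qquad\text{for all integers $k\in[4,\gamma]$ and $n\ge kh_m$.}
\]
For each $k$ there are $K+1$ one-sided conditions. By Lemma~\ref{lem:hoeffding} with $\nu=kh_m$, each fails with probability at most $4^m/A$. Therefore
\begin{equation}\label{eq:fail}
\mathbb{P}(G_m^c)\le\gamma4^m/T.
\end{equation}

\begin{lemma}\label{lem:stage}
Suppose that $G_m$ holds and that the elimination step of stage $m$ is carried out with $x^*\in X_m$. Then $x^*\in X_{m+1}$, and $\Delta_i<\sqrt3\cdot2^{-m}$ for all $x_i\in X_{m+1}$.
\end{lemma}
\begin{proof}
Put $c=c_m$, $k=\lfloor\gamma_m\rfloor$, $\delta=2^{-m-1}/\sqrt k$ and $\xi_i=\overline l_i-l(x_i)$. We have $kh_m\le n_m\le(k+2)h_m$. So $c\le\delta\le(1+1/k)c$, and $G_m$ gives $\xi_{i^*}\le\delta$ and $\xi_i\ge-\delta$ for all active $i$. The ratios $p=x_{(2)}/x^*$ and $q=x^*/x_{(1)}$ are at least $1$, so $p+q\le1+pq=\sqrt{\gamma_m}\le k$.

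Let $z=x^*(\overline\lambda_m-\lambda^*)$. Every term in the minimum defining $\overline\lambda_m$ is at least $\lambda^*-(\delta-c)/x_{(1)}$, and the term of $x^*$ is at most $\lambda^*+2\delta/x^*$. Thus
\begin{equation}\label{eq:z}
g_i=\Delta_i+\xi_i-\frac{x_i}{x^*}\,z,\qquad\text{where}\quad-q(\delta-c)\le z\le2\delta .
\end{equation}
It follows that $g_{i^*}\le c+(1+q)(\delta-c)\le2c$. By~\eqref{eq:min}, $x^*$ survives.

Any survivor has $g_i<\theta_m\le g_{i^*}+2(1+q)c$. Whether or not $x_i\ge x^*$, \eqref{eq:z} bounds $(x_i/x^*-1)z$ by $2(p-1)\delta+q(\delta-c)$. Hence
\begin{align*}
\Delta_i&=(g_i-g_{i^*})+(\xi_{i^*}-\xi_i)+(x_i/x^*-1)z\\
&<2(1+q)c+2\delta+2(p-1)\delta+q(\delta-c)\\
&\le2(1+p+q)\delta\ \le\ 3\sqrt{\gamma_m}\,\delta .
\end{align*}
Since $\gamma_m/k<5/4$, the last quantity is less than $\sqrt3\cdot2^{-m}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $N(u)$ be the number of rounds in which an arm with $\Delta_i\ge u$ is played. For $0<u\le3$,
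\[
\mathbb{E}N(u)\le\frac{24\gamma}{u^2}\max\Big\{1,\ \log\frac{Au^2}{4}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $y=12/u^2>1$. Since $N(u)\le T$, we may assume $y\le T$. Choose $m\ge0$ with $4^m\le y<4^{m+1}$, so that $\sqrt3\cdot2^{-m}<u$.

On $G_0\cap\dots\cap G_m$, Lemma~\ref{lem:stage} shows inductively that $x^*$ stays active through stage $m$, or until play ends. If a single arm is left by then, it is $x^*$. Any arm played after stage $m$ lies in $X_{m+1}$ and so has $\Delta_i<u$. Thus each round counted by $N(u)$ has index at most $n_j$ for some $j\le m$. Moreover $n_j\le1+2\gamma y\log(A/y)$, because $v\log(A/v)$ increases on $(0,A/e]$ and $4^j\le y\le A/3$.

By~\eqref{eq:fail}, the complementary event has probability at most $\frac43\gamma y/T$, and on it $N(u)\le T$. Since $\gamma y\ge4$,
\[
\mathbb{E}N(u)\le1+2\gamma y\log\frac Ay+\frac43\gamma y\le2\gamma y\log\frac{3A}{y}=\frac{24\gamma}{u^2}\log\frac{Au^2}4 .\qedhere
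\]
\end{proof}

\begin{theorem}\label{thm:finite}
With $\gamma$ and $\Lambda$ as in~\eqref{eq:original}, Algorithm~\ref{alg} satisfies, for every $T\ge1$,
\[
\overline R_T\le\max\Big\{\frac{48\gamma\Lambda}{\Delta_{\min}},\ \frac4{\Delta_{\max}}\Big\}.
\]
\end{theorem}
\begin{proof}
If $\Lambda<1$, then $T\Delta_{\max}^2<4e/(K+1)<4$, and $\overline R_T\le T\Delta_{\max}<4/\Delta_{\max}$. Otherwise Lemma~\ref{lem:count} gives $\mathbb{E}N(u)\le24\gamma\Lambda/u^2$ for $0<u\le\Delta_{\max}$. Each play of arm $i$ contributes $\Delta_i$ to $\int_0^{\Delta_{\max}}N(u)\,du$, and $N$ is constant on $(0,\Delta_{\min}]$. Therefore
\[
\overline R_T=\int_0^{\Delta_{\max}}\mathbb{E}N(u)\,du
\le24\gamma\Lambda\Big(\frac1{\Delta_{\min}}+\int_{\Delta_{\min}}^\infty\frac{du}{u^2}\Big)
=\frac{48\gamma\Lambda}{\Delta_{\min}} .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
The sum in~\eqref{eq:original} is at least $48/\Delta_{\max}$. So Theorem~\ref{thm:finite} implies~\eqref{eq:original} when $\Lambda\ge0$, and implies it for all $T$ once $\Lambda$ is replaced by $\max\{\Lambda,0\}$. Some such convention is necessary. For $X=\{1,2\}$, $a_t\equiv3$, $c_d=0.1$ and $T=100$, we have $\gamma=9$, $\Delta_{\min}=\Delta_{\max}=0.05$ and $\Lambda=\log(3/16)<-1$. Then~\eqref{eq:original} is negative, whereas the regret never is.
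\end{remark}

\begin{remark}
The variant in~\cite[Remark~2]{ZSM} uses the threshold $\theta_m=\min_jg_j+4c_m$. Our proof uses only $3c_m\le\theta_m\le g_{i^*}+2(1+q)c_m$, which this threshold also satisfies. So Theorem~\ref{thm:finite} holds for the variant. The form of the loss is not used either. It suffices that rounds are i.i.d., that each arm's loss lies in an interval of length one, that $\Delta_{\max}\le3$, and that a period reveals the losses of all shorter ones.
\end{remark}

\subsection{Continuous Defense Periods}
Now let $X=[x_{\min},x_{\max}]$ with $x_{\min}<x_{\max}$, and suppose that $l(x)$ is $L$-Lipschitz with $L>0$. Algorithm~2 of~\cite{ZSM} runs Algorithm~\ref{alg} on the grid $x_k=x_{\min}+k(x_{\max}-x_{\min})/n$, $1\le k\le n$. Put $L'=Lx_{\max}(x_{\max}-x_{\min})/x_{\min}$ and $C=48\gamma\log(T(n+1))$.

\begin{theorem}\label{thm:infinite}
The grid algorithm satisfies $\overline R_T\le L'T/n+2\sqrt{CT}$. In particular, $n=\lceil\sqrt T\rceil$ gives $\overline R_T=O(\sqrt{T\log T})$.
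\end{theorem}

Since $2\sqrt{CT}\le L'T/n+Cn/L'$, this implies the bound $3L'T/n+Cn/L'+48n^2/L'+n\Delta_{\max}$ of~\cite[Theorem~2]{ZSM} for every $n$. The Appendix contains the proof.

\section*{Appendix}
\subsection*{Large Defense Costs}
The bound $\Delta_i\le1$, which~\cite{ZSM} presents as a consequence of the model, can fail when $c_d$ is large. We show that Algorithm~\ref{alg} nevertheless plays only arms with $\Delta_i\le3$, on every sample path.

If $x_i\ge x^*$, then $\Delta_i\le l(x_i)-l(x^*)\le1$. This covers the arm played in stage $0$. Suppose that $x_i<x^*$ survives stage $0$. By~\eqref{eq:min}, $g_i<\theta_0\le-c_0+2\sqrt{\gamma_0}\,c_0\le1-c_0$. In the notation of Lemma~\ref{lem:stage}, we always have $|\xi_j|\le1$ for all $j$, and $z\le\xi_{i^*}+c_0\le1+c_0$. The identity in~\eqref{eq:z}, which needs no hypothesis, gives
\[
\Delta_i=g_i-\xi_i+\frac{x_i}{x^*}z<(1-c_0)+1+(1+c_0)=3 .
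\]
So $N(u)=0$ for $u>3$. Hence Lemma~\ref{lem:count} holds for all $u>0$, and Theorem~\ref{thm:finite} holds for all $c_d\ge0$.

\subsection*{Proof of Theorem~\ref{thm:infinite}}
Let $\lambda'$ be the least value of $l(x)/x$ on the grid, and let $x_j$ be the first grid point with $x_j\ge x^*$. Then
\[
\lambda'\le\frac{l(x_j)}{x^*}\le\lambda^*+\frac{L(x_{\max}-x_{\min})}{nx_{\min}}=\lambda^*+\frac{L'}{nx_{\max}} .
\]
So measuring regret against $\lambda^*$ instead of $\lambda'$ adds at most $L'T/n$. If $n=1$, the regret against $\lambda'$ is zero. If $n\ge2$, apply Lemma~\ref{lem:count} to the grid, with $A=T(n+1)\ge3$. For $u\le3$ we have $\max\{1,\log(Au^2/4)\}\le2\log A$, and for $u>3$ we have $N(u)=0$. The regret against $\lambda'$ is therefore at most
\[
\int_0^\infty\min\{T,\,C/u^2\}\,du=2\sqrt{CT}.
\]
Adding the two contributions proves the theorem. \qed

\end{document}
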